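# The Matrix–Vector Capacity of Bounded Convex Families of Orthogonally Invariant Channels via Coupled Sparse Regression Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codeword is sent over $B$ Gaussian vector channels of dimension $n$ whose right singular vectors are independent and Haar distributed. The encoder knows only that the spectra lie in a given convex family with support in $[0,\Lambda]$. The decoder has unlimited computing power but, like Vector Approximate Message Passing (VAMP), reaches the singular vectors through $o(n)$ matrix–vector products. For fixed $B$ and $n\to\infty$, we show that the capacity is the value of a longest path problem in $[0,1]^B$. Spatially coupled sparse regression codes with a random dictionary attain it in polynomial time. Above it, every code needs $\Omega(n)$ products. Suppose in particular that the blocks share one spectrum on $[0,\Lambda]$, known only to have Shannon capacity at least $C$, where $0<2C<\log(1+\Lambda)$. Then the least possible rate loss is $\Theta(\log B/B)$ for fixed $\Lambda$ and $C$. For fixed $B$ and $C$, the achievable rate tends to zero as $\Lambda\to\infty$.

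## I. Introduction

Sparse regression codes (SPARCs), introduced by Joseph and Barron [2], reach the capacity of the Gaussian channel under Approximate Message Passing (AMP) decoding [3], [4]. Following Hou et al. [5], Xu et al. [1] studied right orthogonally invariant matrices with the VAMP decoder [6], [7]. Their Theorem 2 reaches the information theoretical threshold of a general spectrum by a power allocation computed from that spectrum. Yan et al. [8] have extended this design to multiple-antenna multiple-access channels.

When the matrix is a channel, the transmitter seldom knows its spectrum. With unrestricted decoding this costs nothing: one Gaussian codebook serves all linear channels whose white-input mutual information exceeds its rate [9]. Iterative receivers behave differently. Their area theorems require the transfer curve of the code to match that of the channel [10]–[12], and one curve cannot match two different channels.

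The known remedy is to couple many blocks, as in diagonal layering [13], coupled LDPC codes [14] and coupled SPARCs [15], [16]. Closest to our setting, Liu et al. [17] show through State Evolution (SE) that coupled SPARCs with VAMP approach the threshold of [1] as the coupling width and the number of blocks grow. These schemes lose rate at a finite number of blocks. Their analyses leave open whether another code, with another iterative decoder, could avoid the loss.

Lower bounds for classes of algorithms are known in estimation. AMP is optimal among iterative methods with boundedly many steps [18], [19]. Under a stability condition, it is also optimal among polynomials of degree $o(n)$ in the spiked Wigner model [20]. Matrix–vector lower bounds for principal components appear in [21]. These results fix a simple signal distribution, whereas a coding converse must cover every codebook.

This paper determines the best rate of any code under any decoder that makes $o(n)$ adaptive matrix–vector products. We assume a fixed number $B$ of blocks, independent Haar singular vectors, and a bounded family of spectra that is convex or is a Cartesian product. Theorem 1 gives the exact rate and shows that coupled SPARCs attain it. Theorem 2 evaluates the rate for a common unknown spectrum, and shows that a logistic coupling profile has the optimal order of loss. We know of no earlier converse on the rate loss of coupling that holds for all codes. The converse counts products, and is not a running time bound for decoders that read the whole matrix.

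The proof borrows Haar conditioning from [6], the tracking of query overlaps under a change of measure from [21], and the observation process of stochastic localization [22]. Two steps are specific to our problem. A saddle point argument shows that every code of excessive rate has an SE fixed point for some channel in the family. A density comparison then shows that no decoder in our class passes that point.

## II. Coupled SPARCs with Matrix–Vector Decoders

Fix $B\ge1$ and $\Lambda>0$. Logarithms are natural, and inequalities between vectors are coordinatewise. A *spectrum* is a probability measure on $[0,\Lambda]$, and a *state* is a tuple $\boldsymbol\rho=(\rho_1,\dots,\rho_B)$ of spectra. In state $\boldsymbol\rho$ the channel is
$$y_b=H_bx_b+w_b,\qquad H_b=S_bV_b^T,\qquad b=1,\dots,B .\tag{1}$$
The noises $w_b\sim\mathcal N(0,I_n)$ and the Haar orthogonal matrices $V_b$ are all independent. The matrix $S_b$ is diagonal, and its $i$th squared entry is the $(i/n)$-quantile of $\rho_b$. A known left orthogonal factor could be removed at the receiver, so we omit it.

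A *code* of rate $R$ has at least $e^{nBR}$ equiprobable messages $m$, with codewords satisfying $\|x_b(m)\|^2\le n$ for each $b$. It may be drawn at random, independently of the channel, and is known at both ends.

A *decoder* knows the code, the state and $y$. It learns about the $V_b$ through adaptive *queries*, either *forward* ($a\mapsto V_b^Ta$) or *backward* ($u\mapsto V_bu$). All other computation is free. A product with $H_b$ or $H_b^T$ costs one query, and a VAMP iteration costs $2B$.

Let $\mathcal F$ be a nonempty family of states. Its *matrix–vector capacity* $C_{\rm mv}(\mathcal F)$ is the supremum of the rates at which one sequence of codes can be decoded in every state of $\mathcal F$, with $o(n)$ queries and vanishing error probability. The family is *convex* if it is closed under mixtures of measures, with the same weights in each block.

For a spectrum $\rho$ and $v\ge0$, put
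$$\Gamma_\rho(v)=\int\frac{\lambda\,\rho(d\lambda)}{1+v\lambda},\qquad R_{\rm IT}(\rho)=\frac12\int_0^1\Gamma_\rho(v)\,dv=\frac12\int\log(1+\lambda)\,\rho(d\lambda).$$
Here $\Gamma_\rho(v)$ plays the role of $\mathrm{snr}\,\Psi(-\mathrm{snr}\,v)$ in [1], and $R_{\rm IT}$ is the Shannon capacity of one block. The function $\Gamma_\rho$ is nonincreasing, bounded by $\Lambda$ and $\Lambda^2$-Lipschitz, while $v\Gamma_\rho(v)$ is nondecreasing. The linear step of VAMP has the transfer function $\psi_\rho=\Gamma_\rho/(1-v\Gamma_\rho)$, which satisfies
$$\int\frac{\rho(d\lambda)}{\beta+\lambda}=\frac1{\beta+\psi_\rho(1/\beta)},\qquad g>\psi_\rho(v)\iff\frac g{1+gv}>\Gamma_\rho(v).\tag{2}$$
It is nonincreasing, because $-\Gamma_\rho'\ge\Gamma_\rho^2$ by Jensen's inequality.

For $v,p\in[0,\infty)^B$ define
$$\ell(v,p)=\inf_{\boldsymbol\rho\in\mathcal F}\sum_b p_b\,\Gamma_{\rho_b}(v_b).$$
A *chain* from $v$ is a finite sequence $v=v^0\ge v^1\ge\dots\ge v^K=0$, with increments $p^j=v^{j-1}-v^j$. Set
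$$J(v)=\sup_{\text{chains from }v}\ \frac12\sum_{j=1}^K\ell(v^{j-1},p^j).\tag{3}$$
We call the maximized quantity the *value* of the chain. Prepending a step and rescaling a chain give
$$J(v)\ge J(v-p)+\tfrac12\ell(v,p)\quad(0\le p\le v),\qquad J(tv)\le tJ(v)\quad(t\ge1).\tag{4}$$
So $J$ is nondecreasing, and it is continuous on $(0,\infty)^B$. Subdividing a step along its segment does not lower the value. Since $\ell$ is continuous and homogeneous in $p$, Riemann sums give $J(\mathbf1)\ge\frac12\int\ell(v,-\dot v)\,ds$ for every nonincreasing $C^1$ path in $[0,1]^B$.

Each chain defines a coupled SPARC in the sense of [16], with base matrix $(p^j_b)$. Fix $\epsilon\in(0,\frac12)$ and a chain from $(1-\epsilon)\mathbf1$. Write $\ell_j=\ell(v^{j-1},p^j)$, and let $M$ be the power of two in $[n,2n)$. Layer $j$ has
$$L_j=\Big\lfloor\frac{(1-\epsilon)n\ell_j}{2\log M}\Big\rfloor$$
sections of $M$ columns. All columns are independent, with independent $\mathcal N(0,p_b^j/L_j)$ entries in block $b$. If $\ell_j=0$, the layer is instead a single column carrying no information, with $L_j=1$.

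As in [2], the section indices of a layer form a Reed–Solomon codeword over $\mathbb F_M$. We take it to correct $\lfloor\epsilon L_j\rfloor$ errors, so its rate is at least $1-2\epsilon$. Let $x^j$ be the sum of the columns selected in layer $j$. The encoder sends $\sum_jx^j$, or zero if this sum violates a power constraint.

> **Algorithm 1.** Set $\hat x=0$. For $j=1,\dots,K$:
> 1. For each $b$, compute $r_b=H_b^T(I+v_b^{j-1}H_bH_b^T)^{-1}(y_b-H_b\hat x_b)$.
> 2. In each section of layer $j$, select the column $a$ maximizing $\sum_b\langle a_b,r_b\rangle$.
> 3. Decode the outer code, re-encode the layer, and add it to $\hat x$.

This is successive cancellation [23] built on the linear step of VAMP. It uses at most $2BK$ queries and polynomially many arithmetic operations.

We call an event *negligible* if its probability is at most $e^{-cn}$ for all $n\ge n_0$. The constants $c>0$ and $n_0$ may depend on the fixed parameters, but not on the codebook or the decoder.

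**Lemma 1.** *Algorithm 1 fails with negligible probability over the dictionary and the noise. This holds uniformly over messages, states in $\mathcal F$ and orthogonal matrices $V_b$.*

The proof is in Appendix A.

## III. Finite Sample Analysis of Matrix–Vector Decoders

We now consider an arbitrary deterministic code. Lemma 2 finds a fixed point when the rate is too high, and Lemma 3 shows that it stops the decoder.

### A. Existence of a Fixed Point

A general code need not have an SE, so we attach a deterministic function to each message. Let $Y_b(u)=ux_b+W_b(u)$, where the $W_b$ are independent standard Brownian motions in $\mathbb R^n$. For $g\in[0,\Lambda+1]^B$ put $Y(g)=(Y_b(g_b))_b$ and
$$\imath(g)=\log\frac{\mathbb P(m\mid Y(g))}{\mathbb P(m)}=-\log\mathbb E_{x'}\exp\sum_b\Big(\langle W_b(g_b),x_b'-x_b\rangle-\frac{g_b}2\|x'_b-x_b\|^2\Big),$$
where $x'$ is an independent codeword. The *profile* of $m$ is $I_m(g)=\frac1n\mathbb E[\imath(g)\mid m]$.

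Write $W_b(g_b)=\sqrt{g_b}N_b$. Then $\imath(g)$ is $2\sqrt{nB(\Lambda+1)}$-Lipschitz in the standard Gaussian vector $(N_b)_b$, so
$$\mathbb P\big(|\imath(g)-nI_m(g)|>\epsilon n\mid m\big)\le2e^{-\epsilon^2n/(8B(\Lambda+1))}.\tag{5}$$
The same representation gives
$$|I_m(g)-I_m(g')|\le2\sum_b\Big(\big|\sqrt{g_b}-\sqrt{g_b'}\big|+|g_b-g'_b|\Big).$$
Also, $nI_m(g)$ is the relative entropy between the laws of $Y(g)$ given $m$ and of $Y(g)$. By data processing it is nondecreasing in $g$.

Let $\mathcal I$ be the set of nondecreasing functions on $[0,\Lambda+1]^B$ that vanish at $0$ and obey this modulus of continuity. It contains every profile and does not depend on $n$. By the Arzelà–Ascoli theorem, it is compact in the uniform norm.

Say that $I\in\mathcal I$ is *$v$-steep in direction $b$ above $g$* if
$$I(g'+de_b)-I(g')>\frac12\log\frac{1+(g'_b+d)v}{1+g'_bv}\tag{6}$$
for some $g'\ge g$ and $d>0$ with $g'+de_b$ in the domain. The right side is the increment for a Gaussian input of variance $v$.

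A *trap* for $I$ in state $\boldsymbol\rho$ consists of a nonempty set $\mathcal S$ of blocks, a point $g\in[0,\Lambda]^B$, and numbers $v_b\in(0,1]$ for $b\in\mathcal S$, such that:

- $g_b=\Lambda$ for $b\notin\mathcal S$;
- for $b\in\mathcal S$, we have $g_b>\psi_{\rho_b}(v_b)$, and $I$ is $v_b$-steep in direction $b$ above $g$.

In SE terms, the linear step cannot turn variance $v_b$ into precision $g_b$, and the denoiser cannot turn precisions $g$ into variance $v_b$.

**Lemma 2.** *Let $\mathcal F$ be convex, or a Cartesian product of $B$ sets of spectra. Suppose that $I\in\mathcal I$ satisfies $I(g)\le\frac12\sum_b\log(1+g_b)$ everywhere, and that $I(\Lambda\mathbf1)>J(\mathbf1)$. Then $I$ has a trap in some state of $\mathcal F$.*

*Proof.* Choose $\epsilon>0$ with $(1+\epsilon)J(\mathbf1)+2B\epsilon<I(\Lambda\mathbf1)$. Put $h=\min\{\epsilon^2/(2\Lambda^2),\,\epsilon/(4\Lambda^2)\}$. Then choose $\eta\in(0,1)$ with $\eta(\Lambda+1)\le\epsilon$ and $\eta<h/(2(1+\Lambda)^2)$.

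We first smooth $J$. Let $\bar J(v)=\mathbb EJ(\xi_1v_1,\dots,\xi_Bv_B)$, where the $\xi_b$ are independent with a smooth density supported in $[1,1+\epsilon]$. Then $\bar J$ is smooth and nondecreasing on $(0,\infty)^B$, and $\bar J(\mathbf1)\le(1+\epsilon)J(\mathbf1)$. Since $\xi\Gamma_\rho(\xi v)\ge\Gamma_\rho(v)$ for $\xi\ge1$, applying (4) to small steps gives
$$2\langle\nabla\bar J(v),p\rangle\ge\ell(v,p)\qquad\text{for all }p\ge0 .$$
Under either hypothesis on $\mathcal F$, the set $\{(\Gamma_{\rho_b}(v_b))_b:\boldsymbol\rho\in\mathcal F\}+[0,\infty)^B$ is convex. By the separating hyperplane theorem, its closure contains $2\nabla\bar J(v)$. Hence for each $v$ there is one state $\boldsymbol\rho\in\mathcal F$ with
$$\Gamma_{\rho_b}(v_b)\le2\partial_b\bar J(v)+\epsilon/2\qquad\text{for all }b.\tag{7}$$

Next let $\bar I(g)=\mathbb EI(g+U)$, where the $U_b$ are independent with a smooth density compactly supported in $(0,\eta)$. On $[0,\Lambda]^B\times[\eta,1]^B$ consider the potential
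$$\Phi(g,v)=\bar I(g)+\bar J(v)+\sum_b\Big(\eta g_b+\epsilon\sqrt{v_b}-\frac12\log(1+g_bv_b)\Big).$$
The upper bound on $I$ gives $\max_g\Phi(g,\mathbf1)\le(1+\epsilon)J(\mathbf1)+2B\epsilon$. By Lemma 5 in Appendix C, there is a point $(g,v)$ with $\Phi(g,v)<I(\Lambda\mathbf1)$ and
$$\partial_{g_b}\Phi\le0\ \text{ if }g_b<\Lambda,\qquad\partial_{g_b}\Phi\ge0\ \text{ if }g_b>0,\qquad\partial_{v_b}\Phi\le0\ \text{ if }v_b>\eta .$$

Let $\mathcal S=\{b:v_b>\eta\}$. For $b\notin\mathcal S$ we have $\partial_{g_b}\Phi\ge\eta-\eta/2>0$, so $g_b=\Lambda$. If $\mathcal S$ were empty, we would get $\Phi(g,v)\ge I(\Lambda\mathbf1)$. Thus $\mathcal S$ is nonempty.

Take $\boldsymbol\rho$ from (7), and let $b\in\mathcal S$. The condition on $\partial_{v_b}\Phi$ reads
$$\frac{g_b}{1+g_bv_b}\ge2\partial_b\bar J(v)+\frac\epsilon{\sqrt{v_b}}.$$
It follows that $g_b>0$ and $v_b\ge\epsilon^2/\Lambda^2>h$. Put $v_b'=v_b-h$. By (7) and the Lipschitz bound on $\Gamma$,
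$$\Gamma_{\rho_b}(v_b')\le2\partial_b\bar J(v)+\frac{3\epsilon}4<\frac{g_b}{1+g_bv_b'} .$$
So $g_b>\psi_{\rho_b}(v'_b)$ by (2). Finally, $g_b>0$ gives
$$\partial_b\bar I(g)\ge\frac{v_b}{2(1+g_bv_b)}-\eta>\frac{v'_b}{2(1+g_bv'_b)} .$$
If $I$ were not $v_b'$-steep in direction $b$ above $g$, averaging the negation of (6) over $g'=g+U$ and letting $d\downarrow0$ would contradict this. Hence $(\mathcal S,g,v')$ is a trap. ∎

### B. Trapping at the Fixed Point

**Lemma 3.** *Suppose that $I\in\mathcal I$ has a trap in state $\boldsymbol\rho$. Then there are $\tau>0$ and an open neighbourhood $\mathcal U$ of $I$ in $\mathcal I$ with the following property. In state $\boldsymbol\rho$, for every code and every decoder with at most $\tau n$ queries, the event $\{\hat m=m,\ I_m\in\mathcal U\}$ is negligible.*

The proof is in Appendix B. It shows that, up to a small exponential factor in probability, backward queries act as Gaussian observations of $x_b$, and forward queries as Gaussian observations of $V_b^Tx_b$. The two accumulated precisions move one at a time, and neither can be the first to leave the box defined by the trap.

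## IV. Performance of Matrix–Vector Decoders

### A. Capacity of Convex and Product Families

**Theorem 1.** *Consider the channel (1) with $B$ and $\Lambda$ fixed. If $\mathcal F$ is convex or is a Cartesian product, then*
$$C_{\rm mv}(\mathcal F)=\frac{J(\mathbf1)}B=\sup_{\mathbf1=v^0\ge\dots\ge v^K=0}\ \frac1{2B}\sum_{j=1}^K\ \inf_{\boldsymbol\rho\in\mathcal F}\ \sum_{b=1}^B(v_b^{j-1}-v_b^j)\,\Gamma_{\rho_b}(v_b^{j-1}),$$
*where $K$ ranges over all positive integers. More precisely:*

**(a)** *Every $R<J(\mathbf1)/B$ is achieved by a coupled SPARC with a random dictionary and Algorithm 1. The number of queries is bounded in $n$, and the error probability is exponentially small, uniformly over $\mathcal F$.*

**(b)** *For every $R>J(\mathbf1)/B$ there are a finite $\mathcal F_0\subseteq\mathcal F$ and $c>0$ such that, for all large $n$, every code of rate $R$ and all decoders with at most $cn$ queries satisfy*
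$$\mathbb E_m\min_{\boldsymbol\rho\in\mathcal F_0}\mathbb P_{\boldsymbol\rho}(\hat m=m\mid m)\le e^{-cn}.$$
*In particular, the error probability averaged over $\mathcal F_0$ is at least $(1-e^{-cn})/|\mathcal F_0|$.*

*Proof.* (a) By (4), $J((1-\epsilon)\mathbf1)\ge(1-\epsilon)J(\mathbf1)$. The code of Section II therefore has limiting rate as close as desired to $(1-2\epsilon)(1-\epsilon)^2J(\mathbf1)/B$, or larger. Take $\epsilon$ small and apply Lemma 1.

(b) It suffices to treat deterministic codes, since the bound can be averaged over a random code. We claim that every $I\in\mathcal I$ satisfies the conclusion of Lemma 3 for some state in $\mathcal F$. There are three cases.

*Case 1: $I(\Lambda\mathbf1)<BR$.* Take any state, and a neighbourhood on which the value at $\Lambda\mathbf1$ is below $BR-2\epsilon$ for some $\epsilon>0$. The pair $(V_b,y_b)$ can be generated from $Y_b(\Lambda)$ by drawing $V_b$ and setting
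$$y_b=S_bV_b^TY_b(\Lambda)/\Lambda+\mathcal N(0,I_n-S_b^2/\Lambda).\tag{8}$$
Thus $\hat m$ is a randomized function of $Y(\Lambda\mathbf1)$, and so
$$\mathbb P\big(\hat m=m,\ \mathbb P(m\mid Y(\Lambda\mathbf1))\le e^{-\epsilon n}\big)\le e^{-\epsilon n}.$$
When $I_m$ lies in the neighbourhood, (5) shows that this posterior exceeds $e^{-\epsilon n}$ only with negligible probability.

*Case 2: $I$ is $1$-steep in some direction above $0$.* Inequality (6) then holds with a fixed margin on a neighbourhood of $I$. Lemma 4 in Appendix C, with $f=0$, $\gamma=0$ and $v=1$, shows that $I_m$ lies there with negligible probability. Any state will do.

*Case 3: neither holds.* Raising one coordinate at a time gives $I(g)\le\frac12\sum_b\log(1+g_b)$. Moreover $I(\Lambda\mathbf1)\ge BR>J(\mathbf1)$. Lemmas 2 and 3 apply.

By compactness, finitely many of these neighbourhoods cover $\mathcal I$. Let $\mathcal F_0$ consist of their states, and use the smallest of their values of $\tau$. Each profile lies in one of the neighbourhoods, so the expectation in (b) is at most a finite sum of negligible probabilities. ∎

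We add four comments.

**(1)** Part (a) needs no hypothesis on $\mathcal F$ beyond bounded support. Convexity enters only through (7).

**(2)** With $nB$ queries a decoder reads the whole channel, and Gaussian random coding achieves $\inf_{\mathcal F}\frac1B\sum_bR_{\rm IT}(\rho_b)$. Strictly between $C_{\rm mv}$ and this rate, the number of queries needed is therefore $\Theta(n)$.

**(3)** If each block may take any spectrum from a set $\mathcal G$, the infimum separates. For every $B$,
$$C_{\rm mv}(\mathcal G^B)=\frac12\int_0^1\inf_{\rho\in\mathcal G}\Gamma_\rho(v)\,dv .$$
Shannon's formula has the infimum outside the integral. For such families, no coding across blocks reduces the gap.

**(4)** Independent Haar precoders, as in random multiplexing [24], put any fixed channel matrices with these spectra in the form (1). The theorem covers every receiver that uses such precoders only through products.

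### B. Asymptotics for a Common Unknown Spectrum

Coupling does help when the blocks share their spectrum. Let $A=\log(1+\Lambda)$ and $0<2C<A$. Let $\mathcal G$ be the set of all spectra on $[0,\Lambda]$ with $R_{\rm IT}(\rho)\ge C$. Write $C_B$ for the matrix–vector capacity of the convex family $\{(\rho,\dots,\rho):\rho\in\mathcal G\}$. With unrestricted decoding, its capacity is $C$ for every $B$ and $\Lambda$.

Two members of $\mathcal G$ are the flat spectrum $\rho'=\delta_{e^{2C}-1}$ and the on–off spectrum $\rho''=(1-\frac{2C}A)\delta_0+\frac{2C}A\delta_\Lambda$. Put
$$F(v)=\frac12\int_0^v(\Gamma_{\rho''}-\Gamma_{\rho'})=\frac CA\log(1+\Lambda v)-\frac12\log\big(1+(e^{2C}-1)v\big),\qquad\Delta=\max_{[0,1]}F .$$

**Theorem 2.**

**(a)** *If $\mathcal G$ is replaced by the set of mixtures of $\rho'$ and $\rho''$, the capacity is exactly $C-\Delta/B$ for every $B\ge1$.*

**(b)** *For the full set $\mathcal G$, there is $c=c(\Lambda,C)>0$ such that, for all $B\ge3$,*
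$$c\,\frac{\log B}B\ \le\ C-C_B\ \le\ C\,\frac{2+(A+2)\log B}B .$$

**(c)** *If $A^{1/(B+1)}\ge\max\{1,2C\}$, then $C_B\le2(B+1)\,C\,A^{-1/(B+1)}$. Hence $C_B\to0$ as $\Lambda\to\infty$ with $B$ and $C$ fixed.*

For example, with $C=2$ bits and $\Lambda=255$, part (a) has $\Delta=\frac12\log_2\frac{17}8\approx0.54$ bits.

*Proof.* We repeatedly use that the sums in (3) are lower Riemann sums for each $\Gamma_\rho$.

*(a)* We have $F(0)=F(1)=0$, and $F'$ is a strictly decreasing affine function divided by a positive function. So $F$ rises to $\Delta$ at a point $v_*\in(0,1)$ and then falls. Also $F(v)\ge c_1v(1-v)$ for some $c_1>0$.

Let $v$ be any point of a chain from $\mathbf1$. Bound $\ell$ using $\rho''$ before $v$ and $\rho'$ after $v$. This gives
$$\text{value}\le BC-\sum_bF(v_b).\tag{9}$$
After a subdivision, some point of the chain has $v_1=v_*$. Hence $J(\mathbf1)\le BC-\Delta$.

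For the reverse inequality, first move $v_1$ from $1$ to $v_*$. Then, for $b=1,\dots,B-1$, move $v_b$ from $v_*$ to $0$ while $v_{b+1}$ moves from $1$ to $v_*$, keeping $F(v_b)+F(v_{b+1})=\Delta$. Finally move $v_B$ to $0$.

Take a fine chain on this path. Up to $O(\|p\|^2)$, a step $p$ contributes its increment for $\rho'$ minus the positive part of the change in $\sum_bF(v_b)$. These positive parts sum to $\Delta$, so the value tends to $BC-\Delta$.

*(b) Upper bound on the loss.* Let $\sigma=\log B\ge1$, and take the path
$$v_b(s)=\frac1{1+e^{(s-b)/\sigma}} .$$
It is modelled on the tanh quadrature rule [25]. Let $k(x)=e^x/(1+e^x)^2$ and $w(t)=\sigma^{-1}\sum_{b=1}^Bk((t-b)/\sigma)$. Differentiating $\log(1+\lambda v_b(s))$ gives
$$\sum_b\frac{\lambda|\dot v_b(s)|}{1+\lambda v_b(s)}=\int_0^{\log(1+\lambda)}w(s-\sigma u)\,du .\tag{10}$$

The Fourier transform of $k$ is $\pi\omega/\sinh(\pi\omega)$. By Poisson summation, the sum defining $w$, extended to all $b\in\mathbb Z$, is at least
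$$1-2\sum_{j\ge1}\frac{2\pi^2j\sigma}{\sinh(2\pi^2j\sigma)}\ge1-e^{-\sigma}.$$
Since $k(x)\le e^{-|x|}$, the added terms total at most $e^{-(t-1)/\sigma}+e^{-(B-t)/\sigma}$.

Put $s_0=1+\sigma A$. Integrating (10) against any $\rho\in\mathcal G$, and using $\ell\ge0$ when the bracket below is negative, we obtain
$$\ell(v(s),-\dot v(s))\ge2C\big(1-e^{-\sigma}-e^{-(s-s_0)/\sigma}-e^{-(B-s)/\sigma}\big).$$
Integration over $[s_0,B]$ gives $J(\mathbf1)\ge C(B-2-(A+2)\sigma)$. If $s_0>B$, this bound is trivial.

*(b) Lower bound on the loss.* Fix a chain from $\mathbf1$, and let $D$ be the maximum of $\sum_bv_b(1-v_b)$ over its points. By (9), its value is at most $BC-c_1D$. We show that it is also at most $BC-Be^{-c_3(D+1)}$.

Let $\eta>0$ be chosen below, and put $N=\lfloor D/\eta\rfloor+1$ and $N'=4N+1$. Constants in $O(N)$ depend only on $\Lambda$ and $C$, and not on $\eta$. Define
$$z_j=\frac1\Lambda+\frac j{N'}\quad(1\le j\le N'),\qquad Q(u)=\prod_j(u+z_j).$$
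Then $Q$ lies between $e^{-O(N)}$ and $e^{O(N)}$ on $[0,1]$.

Let $c_0=\min\{2C/A,\,1-2C/A\}$. Define a spectrum $\rho^\circ$ by spreading mass $c_0$ equally over $0,1/z_1,\dots,1/z_{N'}$, and placing the rest at one point of $[0,\Lambda]$ so that $R_{\rm IT}(\rho^\circ)=C$. The choice of $c_0$ makes this possible.

At any point $v$ of the chain, at most $N$ coordinates have $v_b(1-v_b)>\eta$. Set
$$P(u)=\big(u(1-u)\big)^N\prod_{b:\ v_b(1-v_b)>\eta}(u-v_b)^2,\qquad\kappa=\frac{\int_0^1P/Q}{\int_0^11/Q}\le1 .$$
Then $P(v_b)\le\eta^N$ for every $b$. The average of $\log|u-a|$ over $u\in[\frac14,\frac34]$ is at least $-\log(4e)$ for every real $a$. Jensen's inequality therefore gives $\kappa\ge e^{-c_2N}$, with $c_2$ depending only on $\Lambda$. Choose $\eta=e^{-c_2}/2$. The function $f=(P-\kappa)/Q$ then satisfies
$$\int_0^1f=0,\qquad f(v_b)\le-e^{-O(N)}\quad\text{for all }b .$$

As $\deg P<N'$, we can write $f(u)=\sum_j\alpha_j/(u+z_j)$. The residues obey $|\alpha_j|\le e^{O(N)}$, because $|P(-z_j)|\le e^{O(N)}$ and
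$$\prod_{i\ne j}|z_i-z_j|=\frac{(j-1)!\,(N'-j)!}{(N')^{N'-1}}\ge(2e)^{-N'}.$$
The signed measure $\nu=\sum_j\alpha_j(\delta_{1/z_j}-\delta_0)$ has total mass zero and $\Gamma_\nu=f$. For some $t\ge e^{-O(N)}$, the measure $\rho=\rho^\circ+t\nu$ is nonnegative. It belongs to $\mathcal G$ since $\int_0^1f=0$. Consequently
$$\ell(v,p)\le\sum_bp_b\big(\Gamma_{\rho^\circ}(v_b)-e^{-O(N)}\big).$$

The spectrum $\rho^\circ$ is the same at every point of the chain, so summing proves the claimed bound. Finally, $\max\{c_1D,\,Be^{-c_3(D+1)}\}\ge c\log B$, as one sees by comparing $D$ with $(\log B)/(2c_3)$.

*(c)* Let $t=A^{1/(B+1)}$, $a_{-1}=0$, and $a_j=t^{j+1}$ for $0\le j\le B$. Let $\rho^j\in\mathcal G$ have mass $2C/a_j$ at $e^{a_j}-1$ and the rest at $0$. Then
$$\tfrac12\Gamma_{\rho^j}(u)\le\frac C{a_j}\min\{e^{a_j},1/u\}.$$
Outside the interval $E_j=(e^{-a_j},e^{-a_{j-1}}]$, the right side has integral at most $C(1+a_{j-1})/a_j\le2C/t$ over $[0,1]$.

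These $B+1$ intervals are disjoint, so the $B$ coordinates of any $v$ miss one of them. Hence
$$\ell(v,p)\le\sum_bp_b\sum_{j=0}^B\Gamma_{\rho^j}(v_b)\,\mathbf 1\{v_b\notin E_j\}.$$
Subdivide any chain and pass to the limit in the Riemann sums. This gives $J(\mathbf1)\le2B(B+1)C/t$. ∎

## V. Future Work

For families that are neither convex nor products, we have proved only that $J(\mathbf1)/B$ is achievable. The converse also uses the independence of the $V_b$, so a single matrix repeated in every block is not covered. Other open questions are the leading constant in Theorem 2(b), the capacity with $\tau n$ queries for a given $\tau$, and nonlinear output channels. It would be especially interesting to know whether a polynomial-time decoder that reads all of $H$ can exceed $C_{\rm mv}$.

## Appendix

### A. Proof of Lemma 1

Fix the message. The vectors $x_b^j\sim\mathcal N(0,p_b^jI_n)$ are independent, and their variances sum to $1-\epsilon$ in each block. A power violation is therefore negligible.

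By a union bound, it suffices to analyse one layer $j$ with $\ell_j>0$, with $r$ computed from the true earlier layers. Then $r$ is a linear function of the $x^i$ and $w$. Both $\langle x^j,r\rangle$ and $\sigma^2=\sum_bp_b^j\|r_b\|^2$ have mean
$$\sum_bp_b^j\operatorname{tr}\big[H_b^T(I+v_b^{j-1}H_bH_b^T)^{-1}H_b\big]\ge n\ell_j .$$
The inequality holds because the empirical law of the quantiles stochastically dominates $\rho_b$. Both quantities are quadratic forms in $O(n)$ standard Gaussians, with bounded operator norm. Bernstein's inequality gives
$$\langle x^j,r\rangle/\sigma\ge\sqrt{(1-\epsilon/2)n\ell_j}$$
outside a negligible event.

Condition on all the $x^i$ and $w$, and multiply the scores by $\sqrt{L_j}/\sigma$. The wrong columns have independent standard normal scores. Independently of them, the selected column in section $l$ has score $\mu+N_l-\bar N$. Here the $N_l$ are independent standard normals with average $\bar N$, and $\mu=\langle x^j,r\rangle/(\sigma\sqrt{L_j})$.

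Put $t=\sqrt{2\log M}$, and define $\eta>0$ by $(1+3\eta)^2=(1-\epsilon/2)/(1-\epsilon)$. Then $\mu\ge(1+3\eta)t$. The event $\bar N>\eta t$ has probability at most $M^{-\eta^2L_j}$.

Outside that event, section $l$ is wrong only if $N_l<-\eta t$ or one of its wrong scores is at least $(1+\eta)t$. These events are independent across sections, and each has probability at most $2M^{-\eta^2}$. More than $\epsilon L_j$ of them occur with probability at most $2^{L_j}(2M^{-\eta^2})^{\epsilon L_j}$. Both bounds are negligible, since $L_j\log M=\Theta(n)$ and $L_j=o(n)$. Otherwise the outer code corrects the layer. ∎

### B. Proof of Lemma 3

Let $(\mathcal S,g,v)$ be the trap. Choose $\epsilon>0$ so that its $|\mathcal S|$ inequalities (6) hold for $I$ with margin greater than $\epsilon$. Let $\mathcal U$ be the open set of functions with this property, and let $\mathcal M=\{m:I_m\in\mathcal U\}$.

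Put $D=\max_{b\in\mathcal S}(g_b+1/v_b)$. Let $\delta>0$ be small and $\tau=\delta^2/2$. Constants in $O(\cdot)$ depend only on $B,\Lambda,D$, and $n$ is large in terms of $\delta$.

**Step 1: the exit time.** Fix the private randomness of the decoder. Give it $Z=(V_b,y_b)_{b\notin\mathcal S}$ in full, so that it queries only blocks in $\mathcal S$. From now on $y$ denotes $(y_b)_{b\in\mathcal S}$. After the decoder outputs $\hat m$, append the forward query $x_b(\hat m)$ in one block $b\in\mathcal S$. The total number of queries is at most $\delta^2n$.

Consider one block, drop its index, and let $z=V^Tx$. By linearity we may orthonormalize the queries and discard redundant ones. The query–answer pairs are then $(a_i,u_i)$ with $u_i=V^Ta_i$, and both sequences are orthonormal. Define
$$s_i=\langle a_i,x\rangle=\langle u_i,z\rangle,\qquad r_i=\|x\|^2-\sum_{j\le i}s_j^2 .$$

Start two counters at $\gamma=0$ and $\beta=n/r_0\ge1$. At query $i$, add $n/r_i-n/r_{i-1}$ to $\gamma$ if the query is backward, and to $\beta$ if it is forward. Thus $\gamma+\beta=n/r_i$, where $n/0=\infty$.

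The block *exits* when $\gamma>g$ or $\beta\ge1/v$. Until then, $r_i>n/D$. Stop at the first exit of any block. If $\hat m=m$, some residual $r_i$ reaches zero, so an exit occurs. It remains to show that an exit with $m\in\mathcal M$ is negligible.

An exit before the first query means $\|x\|^2\le nv$. Lemma 4 with $f=0$ covers this case. We may also assume $\|w_b\|\le2\sqrt n$ for all $b$, since the complement is negligible.

**Step 2: cells.** Suppose that the exit occurs at the $t$th query overall. Its *record* consists of $t$, the block and direction of each of these queries, the numbers $\|x_b\|^2$ for $b\in\mathcal S$, and the $t$ overlaps. Group records into *cells* by their discrete entries and the integer parts of their real entries.

The overlap vector has norm at most $\sqrt{Bn}$. A volume bound shows that the number of cells is at most
$$\sum_{1\le t\le\delta^2n}(2B)^t(n+1)^B(8\pi eBn/t)^{t/2}=e^{O(\delta n)} .$$
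Fix a cell and one record in it, whose quantities we mark with hats. For every record in that cell, in every block,
$$\|s-\hat s\|\le\delta\sqrt n,\qquad|r_i-\hat r_i|=O(\delta n).\tag{11}$$

We leave the exiting query unanswered. Let $\omega$ be the transcript of the first $t-1$ queries, and let $k$ be the number of them in the block under consideration. The exiting query vector is a function of $(y,Z,\omega)$.

**Step 3: a reference experiment.** For the fixed cell, define an experiment $\mathbb Q$ as follows. Draw $(m,Z)$ with its true law. Independently in each block of $\mathcal S$, draw $\tilde z\sim\mathcal N(0,(\hat r_0/n)I_n)$ and set $y=S\tilde z+w$. For $i\le k$ put
$$\theta_i=\hat s_i\sqrt{\frac n{\hat r_{i-1}\hat r_i}},\qquad\text{so that}\qquad\theta_i^2=\frac n{\hat r_i}-\frac n{\hat r_{i-1}} .$$
Run the decoder with the following answers, where the $G_i$ are independent standard Gaussian vectors.

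- A forward query receives the normalized projection of $\theta_i\tilde z+G_i$ onto $\{u_1,\dots,u_{i-1}\}^\perp$.
- A backward query receives the normalized projection of $\theta_ix+G_i$ onto $\{a_1,\dots,a_{i-1}\}^\perp$.

Abort unless the first $t$ queries have the blocks and directions of the cell.

Relative to the uniform law on the unit sphere of the relevant subspace, answer $i$ has density
$$\mathcal L_i=\mathbb E_\chi\exp\big(\theta_is_i'\chi-\theta_i^2r'_{i-1}/2\big).$$
Here $\chi$ has the chi distribution with $n-i+1$ degrees of freedom. The overlap $s'_i$ and residual $r'_{i-1}$ are computed from $x$ and the $a_j$ for a backward query. They are computed from $\tilde z$ and the $u_j$ for a forward query.

**Step 4: comparison of the two laws.** Let $\nu_{y,Z}$ be the law of $\omega$ when the decoder is run on a fixed input $(y,Z)$ with independent Haar matrices. By Haar invariance, each answer is then uniform on its sphere. Given $\omega$, the matrices remain independent and Haar subject to $V^Ta_i=u_i$ for $i\le k$. So $z$ has the law $\mu$ of
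$$\sum_{i\le k}s_iu_i+\sqrt{r_k}\,\xi,$$
where $s_i=\langle a_i,x\rangle$ and $\xi$ is uniform on the unit sphere of $\{u_1,\dots,u_k\}^\perp$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and $\hat\varphi$ that of $\mathcal N(0,(\hat r_0/n)I_n)$. On runs with the prescribed blocks and directions, the true law and the reference law are
$$\mathbb P:\quad\mathbb P(dm,dZ)\,dy\,\nu_{y,Z}(d\omega)\prod_{\text{blocks}}\varphi(y-Sz)\,\mu(dz),$$
$$\mathbb Q:\quad\mathbb P(dm,dZ)\,dy\,\nu_{y,Z}(d\omega)\prod_{\text{blocks}}\Big(\varphi(y-S\tilde z)\,\hat\varphi(\tilde z)\prod_{i\le k}\mathcal L_i\Big)d\tilde z .$$

Since $\mu$ is singular, we smooth it. Under $\mathbb P$, draw independent $\zeta\sim\mathcal N(0,I_k)$ and a chi variable $\chi_0$ with $n-k$ degrees of freedom. Set
$$\tilde z=\sum_{i\le k}(s_i+\zeta_i)u_i+\sqrt{r_k/n}\,\chi_0\,\xi .$$
When $z\sim\mu$, this vector is Gaussian, with density
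$$p(\tilde z)=(2\pi)^{-n/2}(n/r_k)^{(n-k)/2}e^{-(\|\zeta\|^2+\chi_0^2)/2}.$$

The event $\{\|\zeta\|\le2\delta\sqrt n,\ |\chi_0^2-n|\le2\delta^2n\}$ is independent of the true experiment. It has probability at least $\frac12$, by the Markov and Chebyshev inequalities. Imposing it in every block therefore costs a factor of at most $2^B$.

On this event, $\|\tilde z-z\|\le4\delta\sqrt n$. Within the cell we also have $\|\tilde z\|^2=\hat r_0+O(\delta n)$, and $r_k,\hat r_k>n/D$. Using (11) and $\|y-Sz\|\le2\sqrt n$, we get
$$\varphi(y-Sz)\le e^{O(\delta n)}\varphi(y-S\tilde z),\qquad p(\tilde z)\le e^{O(\delta n)}(\hat r_0/\hat r_k)^{n/2}\hat\varphi(\tilde z).\tag{12}$$

The likelihood ratios $\mathcal L_i$ pay for the factor $(\hat r_0/\hat r_k)^{n/2}$. Let $\kappa_i=\sqrt{\hat r_{i-1}/\hat r_i}$. The law of $\kappa_i\chi$ has relative entropy at most $\frac n2(\kappa_i^2-1-\log\kappa_i^2)$ with respect to that of $\chi$. The Gibbs variational inequality gives
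$$\log\mathcal L_i\ge\theta_is_i'\kappa_i\,\mathbb E\chi-\frac{\theta_i^2r'_{i-1}}2-\frac n2(\kappa_i^2-1)+\frac n2\log\kappa_i^2 .$$

Replace $s_i'$, $r_{i-1}'$ and $\mathbb E\chi$ by $\hat s_i$, $\hat r_{i-1}$ and $\sqrt n$. The first three terms become $(1-\frac12-\frac12)\,n\hat s_i^2/\hat r_i=0$. The total error of these replacements is $O(\delta n)$, by Cauchy–Schwarz and the bounds
$$\|s'-\hat s\|=O(\delta\sqrt n),\quad|r_{i-1}'-\hat r_{i-1}|=O(\delta n),\quad\mathbb E\chi=\sqrt n\,(1-O(\delta^2)),\quad\kappa_i^2\le D,\quad\sum_i\theta_i^2\le D.$$
Hence
$$\prod_{i\le k}\mathcal L_i\ge e^{-O(\delta n)}(\hat r_0/\hat r_k)^{n/2}.\tag{13}$$

In the exiting block, define an estimator $f$ and a target $X$. If the exit is forward, let $f=\sum_{i\le k+1}\hat s_ia_i$ and $X=x$. If it is backward, let $f=\sum_{i\le k+1}\hat s_iu_i$ and $X=\tilde z$. In both cases $f$ is a function of $(y,Z,\omega)$. On the events above, (11) gives $\|X-f\|^2\le\hat r_{k+1}+O(\delta n)$.

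Integrating (12) and (13) now yields
$$\mathbb P\big(m\in\mathcal M,\ \text{cell},\ \max_b\|w_b\|\le2\sqrt n\big)\le e^{O(\delta n)}\,\mathbb Q\big(m\in\mathcal M,\ \text{no abort},\ \|X-f\|^2\le\hat r_{k+1}+O(\delta n)\big).\tag{14}$$

**Step 5: the reference probability.** Let $\hat\gamma$ and $\hat\beta$ be the counters of the chosen record just before the exit. They are deterministic. In each block, $\hat\gamma\le g$ and $1\le\hat\beta<1/v$.

*Backward exit.* Here $\hat r_{k+1}<n/(g+\hat\beta)$. Condition on $y$ and the full forward observations $\theta_i\tilde z+G_i$ of the exiting block. Condition also on $m$, $Z$, the backward noises and all variables of the other blocks, which are independent of these and of $\tilde z$.

Then $f$ is fixed, and $\tilde z$ is Gaussian with covariance $(\hat\beta I_n+S^2)^{-1}$. By (2) and the monotonicity of $\psi_\rho$, the trace of this covariance is at least
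$$\frac n{\hat\beta+\psi_\rho(v)}-O(1)\ \ge\ \hat r_{k+1}+n\,\frac{g-\psi_\rho(v)}{D^2}-O(1).$$
By Anderson's inequality, a ball of given radius is most probable when centred at the mean. The eigenvalues of the covariance are at most one. The lower tail bound for a weighted chi-square sum therefore bounds the $\mathbb Q$-probability in (14) by $e^{-c'n}$. Here $c'>0$ does not depend on the cell, or on $\delta$ once $\delta$ is small.

*Forward exit.* Here $\hat r_{k+1}\le n/(\hat\gamma+1/v)$. In each block $b\in\mathcal S$, realize the backward observations $\theta_ix_b+G_i$ as increments of $Y_b$ over consecutive intervals of lengths $\theta_i^2$, divided by $\theta_i$. Use independent noise when $\theta_i=0$. These intervals fill $[0,\hat\gamma_b]$. Generate $Z$ from $(Y_b(\Lambda))_{b\notin\mathcal S}$ by (8).

Everything else in $\mathbb Q$ is independent of $m$ and of the Brownian motions. So $f$ is an estimator of the kind allowed in Lemma 4, with observation times at most $g$. For small $\delta$, that lemma again bounds the $\mathbb Q$-probability by $e^{-c'n}$, with $c'$ independent of $\delta$ and of the cell.

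Summing (14) over the cells gives $e^{(O(\delta)-c')n}$. A sufficiently small $\delta$ completes the proof. ∎

### C. Useful Lemmas

**Lemma 4.** *Fix $b$, $v\in(0,1]$, $g'$ and $d$ as in (6), and fix $\epsilon>0$. Let $\mathcal M$ be the set of messages whose profiles satisfy (6) with margin at least $\epsilon$. There is $\eta>0$ such that*
$$\Big\{m\in\mathcal M,\ \ \|x_b-f\|^2\le\frac n{\gamma_b+1/v}+\eta n\Big\}$$
*is negligible. This holds uniformly over codes, over $0\le\gamma\le g'$, and over estimators $f$ computed from the paths $(Y_c(u))_{u\le\gamma_c}$, $1\le c\le B$, and independent randomness.*

*Proof.* We use the following standard fact. Let $N$ be standard Gaussian and independent of $e$, and let $0\le\alpha\le\Lambda+1$. On the event $\|e\|^2=O(n)$, the quantity $\|e+\sqrt\alpha N\|^2$ is within $\eta n$ of $\|e\|^2+\alpha n$, except with negligible probability.

We work on the event in the statement and discard negligible events. Put $h=g_b'+1/v$ and
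$$f'=\frac{(\gamma_b+1/v)f+Y_b(g_b')-Y_b(\gamma_b)}h .$$
Then $h(x_b-f')$ is $(\gamma_b+1/v)(x_b-f)$ minus an independent Gaussian vector with coordinate variance $g_b'-\gamma_b$. Hence $\|x_b-f'\|^2\le n/h+O(\eta n)$.

Let $T=Y_b(g_b'+d)-Y_b(g'_b)$. Let $p_m$ be its density given $m$. Let $\bar p$ be its density given the paths up to $g'$ and the randomness of $f$. Bayes' rule and the sufficiency of $Y(g)$ give
$$\imath(g'+de_b)-\imath(g')=\log\frac{p_m(T)}{\bar p(T)} .$$

Let $q$ be the density of $\mathcal N(df',\,d(1+d/h)I_n)$. Since $\mathbb E[q(T)/\bar p(T)]\le1$, Markov's inequality lets us assume $q(T)\le e^{\eta n}\bar p(T)$. Writing $T=dx_b+\sqrt dN$, we also have
$$\log\frac{p_m(T)}{q(T)}=\frac n2\log\Big(1+\frac dh\Big)-\frac{\|N\|^2}2+\frac{\|\sqrt d\,(x_b-f')+N\|^2}{2(1+d/h)}\le\frac n2\log\Big(1+\frac dh\Big)+O(\eta n).$$
By (5), it follows that
$$I_m(g'+de_b)-I_m(g')\le\tfrac12\log(1+d/h)+O(\eta).$$
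The first term on the right is the right side of (6). For small $\eta$ this contradicts $m\in\mathcal M$. ∎

**Lemma 5.** *Let $P,Q\subset\mathbb R^B$ be compact boxes, let $\Phi$ be $C^1$ near $P\times Q$, and let $v^\circ\in Q$. There is $(g,v)\in P\times Q$ with $\Phi(g,v)\le\max_P\Phi(\cdot,v^\circ)$, such that $\nabla_g\Phi$ lies in the outward normal cone of $P$ at $g$, and $-\nabla_v\Phi$ lies in that of $Q$ at $v$.*

*Proof.* We use the following case of Rabinowitz's saddle point theorem [26, Theorem 4.6]. Suppose that $\Theta\in C^1(\mathbb R^{2B})$ satisfies three conditions:

- $\|\nabla\Theta\|\to\infty$ at infinity;
- $\inf_v\Theta(g^\circ,v)>-\infty$ for some $g^\circ$;
- $\Theta(g,v^\circ)\to-\infty$ as $\|g\|\to\infty$.

Then $\Theta$ has a critical point with value at most $\max_g\Theta(g,v^\circ)$.

Extend $\Phi$ from a neighbourhood of $P\times Q$ to a compactly supported $C^1$ function. The theorem applies to
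$$\Theta_k=\Phi-k\operatorname{dist}(g,P)^2+k\operatorname{dist}(v,Q)^2 .$$
At the resulting critical point, $\nabla_g\Phi=2k(g-\Pi_Pg)$ and $-\nabla_v\Phi=2k(v-\Pi_Qv)$, where $\Pi$ denotes projection. These vectors lie in the normal cones at the projected points.

Since $\nabla\Phi$ is bounded, both distances are $O(1/k)$, and both penalties tend to zero. Also $\max_g\Theta_k(g,v^\circ)\to\max_P\Phi(\cdot,v^\circ)$. The normal cone relation is closed, so any limit point as $k\to\infty$ has the required properties. ∎
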